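\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}

\title{The Eluder Dimension Governs\\ the Regret of Online Bagging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online bagging, the Bayesian bootstrap, and sampled fictitious play all minimize the empirical risk after giving each past example an independent random weight. Against an adversary, the known regret bounds for this rule are polynomial in the number $N$ of hypotheses. In this paper, we determine which binary classes the rule can learn. Treating the weights as the gains of a fading channel, we prove that the worst-case regret on a class of eluder dimension $d$ is $O(\sqrt{dT}\log N)$, and is $\Omega(\sqrt{dT})$ for large horizons $T$. Since $\log N\le d$, the regret is polynomial in the problem size if and only if the eluder dimension is. We also construct classes with regret $\widetilde\Omega(d^{3/2}\sqrt T)$, so the factor $\log N$ cannot be removed. The main tool is a new isolation lemma whose bound does not grow with the number of weights.
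\end{abstract}

\begin{IEEEkeywords}
Online learning, bagging, sampled fictitious play, eluder dimension, over-the-air aggregation.
\end{IEEEkeywords}

\section{Introduction}
In online classification, a learner repeatedly selects a hypothesis from a class $\F$ and is tested on an example chosen by an adversary. Its regret is the number of mistakes it makes beyond those of the best hypothesis in hindsight. Over $T$ rounds, exponential weights has regret $O(\sqrt{T\log N})$ on a class of size $N$~\cite{cbl}, and the optimal regret is determined by the Littlestone dimension~\cite{littlestone,bps,alon}. However, large classes are usually accessed through empirical risk minimization (ERM). Following the empirical minimizer can incur linear regret, and there is no efficient reduction from online learning to ERM for general classes~\cite{hazan}.

Several efforts have been made to overcome this difficulty. Following the perturbed leader~\cite{kalai} succeeds if the learner is given a small set of points that separates the hypotheses, or a similar perturbation matrix~\cite{sks,dudik,wang}. Other methods restrict the adversary to smooth distributions~\cite{haghtalab,block}, or accept bounds exponential in the Littlestone dimension~\cite{assos}.

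A simpler remedy is to run ERM on randomly weighted data. It needs no knowledge of the class, no artificial examples, and no learning rate. Poisson weights give online bagging~\cite{oza}, exponential weights give the Bayesian bootstrap~\cite{rubin}, and Bernoulli weights give sampled fictitious play~\cite{li}, also called following the skipping leader~\cite{kw}. For independent realizable data, bagging is an optimal learner for every VC class~\cite{larsen}. Much less is known against an adversary. Li and Tewari~\cite{li} proved the bound $O(N^2\sqrt{T\log\log T})$ for fair Bernoulli weights and asked for the best possible bound. They noted that the rule is most useful when the hypotheses are too many to enumerate, which is where a bound polynomial in $N$ is vacuous. On the other hand, there are examples on which the regret does grow polynomially with $N$~\cite{li,kw}. To our knowledge, it has remained open which large classes the rule can learn.

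Randomly weighted sums also arise in wireless networks. In the over-the-air policy gradient method of Yang~et~al.~\cite{yang}, a controller receives only the superposition of the agents' gradients, each multiplied by an independent fading gain. Their key observation is that the individual terms need not be recovered. After division by the mean gain the superposition is unbiased, so the analysis splits into ideal progress and a distortion term.

In this paper, we apply this view to online learning, with past rounds in place of agents and ERM in place of the gradient step. The new difficulty is that ERM is discontinuous. The randomness of the gains, which is a cost in~\cite{yang}, must therefore also supply stability. Our contributions are as follows:
\begin{itemize}
\item We prove the regret bound $O(\sqrt{dLT\log N})$ for every binary class with eluder dimension $d$ and Littlestone dimension $L$. For parities on $n$ bits, this reduces the factor $4^n$ of~\cite{li} to $n^{3/2}$;
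\item We prove an asymptotic lower bound $\Omega(\sqrt{dT})$ for every finite class, and $\Omega(T/\sqrt{\log T})$ for every infinite class. Hence the eluder dimension characterizes the classes that the rule learns with polynomial regret;
\item We show that the upper bound is tight up to a factor logarithmic in $d$. In particular, the worst-case exponent of $d$ is $3/2$.
\end{itemize}

Section~II formulates the problem, and Section~III states the results. Section~IV applies them to specific classes, and Section~V concludes. The proofs are in the appendices.

\emph{Notations:} $[n]=\{1,\ldots,n\}$, $\log$ is the natural logarithm, and $\one\{\cdot\}$ is an indicator. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. The notation $\widetilde\Omega$ hides factors polylogarithmic in $d$.

\section{Problem Formulation}
\subsection{Online Classification}
Let $\F\subseteq\{-1,1\}^{\mathcal X}$ have size $N\ge2$, possibly infinite. In round $t$, the learner selects $f_t\in\F$ and then receives an example $(x_t,y_t)\in\mathcal X\times\{-1,1\}$. Write $g_t(f)\triangleq y_tf(x_t)$. The regret in the number of mistakes is
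\begin{equation}
\Reg_T\triangleq\frac12\left(\max_{f\in\F}\sum_{t=1}^Tg_t(f)-\sum_{t=1}^Tg_t(f_t)\right).
\end{equation}
We use two standard facts about the Littlestone dimension $L$ of $\F$~\cite{littlestone}. First, $1\le L\le\log_2N$. Second, a deterministic predictor, the standard optimal algorithm (SOA), makes at most $L$ mistakes on any sequence labeled by a member of $\F$.

\subsection{Eluder Dimension}
Points $z_1,\ldots,z_K$ form an \emph{eluder sequence} if for every $i$ there are two hypotheses that agree on $z_1,\ldots,z_{i-1}$ and disagree on $z_i$. We call them a \emph{witness pair} for $z_i$. The \emph{eluder dimension} $d$ is the supremum of the lengths of such sequences. This is the definition of Russo and Van Roy~\cite{russo} for binary classes. The witness pair may change freely with $i$, unlike in the variant with a fixed reference function~\cite{lkfs}.

A longest eluder sequence separates all pairs of hypotheses, and each point of an eluder sequence increases the number of label patterns. Therefore
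\begin{equation}\label{eq:dims}
L\le\log_2N\le d\le N-1 .
\end{equation}
In particular, $d$ is finite exactly when $\F$ is finite (cf.~\cite{hanneke}). The interest lies in classes with $d\ll N$.

\subsection{Randomly Weighted Aggregation}
As in~\cite{yang}, each contribution is multiplied by an independent copy of a random gain $h$, with mean $m_h$ and variance $\sigma_h^2$, and only the superposition is used. The resulting learner is Algorithm~1. It makes one weighted ERM call per round, which amounts to using one random member of a bagged ensemble.

\begin{algorithm}[h]
\caption{Randomly Weighted ERM}
\begin{algorithmic}
\FOR{$t=1,2,\ldots$}
\STATE Draw fresh independent copies $h_{1,t},\ldots,h_{t-1,t}$ of $h$.
\STATE Select $f_t\in\arg\max_{f\in\F}\sum_{s<t}h_{s,t}\,g_s(f)$.
\STATE Receive $(x_t,y_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Ties may be broken by any rule that depends on the past examples, the current gains, and fresh randomness. All our bounds for Algorithm~1 hold for every such rule. We denote by $R_T(\F)$ the supremum of $\E[\Reg_T]$ for Algorithm~1 over all fixed sequences of $T$ examples.

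\section{Main Results}
We work under the following assumption, which covers Bernoulli, Poisson, exponential, and Rayleigh gains.

\begin{assumption}\label{asm}
The gain $h$ is nonnegative and not almost surely constant, and $\E[e^{\theta h}]<\infty$ for some $\theta>0$.
\end{assumption}

Let $Q$ be the quantile function of $h$. Since $h$ is not constant, there are $p\in(0,1/2]$ and $\delta>0$ such that
\begin{equation}\label{eq:spread}
Q(1-u)-Q(u)\ge\delta\quad\text{for all }u\in(0,p).
\end{equation}
We set
\begin{equation}
\kappa\triangleq\frac1{\sqrt p}\left(2+\frac{m_h^2+\sigma_h^2}{m_h\delta}\right).
\end{equation}
For Bernoulli$(\alpha)$ gains, one can take $\delta=1$ and $p=\min\{\alpha,1-\alpha\}$, so that $\kappa=3/\sqrt p$.

For a fixed sequence of examples, the expected regret depends only on the marginal law of each $f_t$. We may therefore use a single stream of gains $h_1,h_2,\ldots$ in the analysis. Define
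\begin{equation}
S_t\triangleq\sum_{s\le t}h_sg_s,\qquad \Phi(S)\triangleq\max_{f\in\F}S(f),
\end{equation}
so that $f_t$ maximizes $S_{t-1}$. Let $D_t\triangleq\Phi(S_t)-S_t(f_t)\ge0$.

The upper bound rests on four lemmas. The first is the unbiasedness step of~\cite{yang} in our setting. For Bernoulli gains, an inequality of this type appears in~\cite{li}.

\begin{lemma}\label{lm:identity}
For every fixed sequence of examples,
\begin{equation}\label{eq:identity}
\begin{split}
2m_h\E[\Reg_T]={}&\sum_{t=1}^T\E[D_t]\\
&-\big(\E[\Phi(S_T)]-\Phi(\E[S_T])\big),
\end{split}
\end{equation}
and the subtracted term is nonnegative.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

In the next two lemmas, $\F$ is finite, the examples $(x_s,y_s)_{s\in[n]}$ are fixed, and $\Delta(f,f')\triangleq\{s\in[n]:f(x_s)\ne f'(x_s)\}$.

\begin{lemma}\label{lm:profile}
For every integer $k\ge1$, there are numbers $\lambda_s(f)\in[0,1/k]$ such that $\sum_s\lambda_s(f)\le L$ for all $f$, and
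\begin{equation}
\sum_{s\in\Delta(f,f')}\big(\lambda_s(f)+\lambda_s(f')\big)\ge\frac12
\end{equation}
whenever $|\Delta(f,f')|\ge k$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\begin{lemma}\label{lm:isolation}
Let $h_1,\ldots,h_n$ be i.i.d.\ real random variables satisfying~\eqref{eq:spread}. Let $c,c':\F\to\mathbb R$ be deterministic, with $|c(f)-c'(f)|\le\delta$ for all $f$. Fix an order on $\F$, and let $a$ and $b$ be the first maximizers of $S_n+c$ and $S_n+c'$. Then for every integer $k\ge1$,
\begin{equation}
\Prob\big(|\Delta(a,b)|\ge k\big)\le25\sqrt{\frac{L\log N}{pk}} .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:isolation}.
\end{proof}

\begin{remark}
Lemma~\ref{lm:isolation} is the main new step. The classical isolation lemma~\cite{mvv} and the separator arguments of~\cite{sks,dudik} pay for every random coordinate, which is too costly when there is one coordinate per past round. The condition of~\cite{wang} asks for a short vector that protects each hypothesis against all its rivals. Lemma~\ref{lm:profile} only asks that one member of each pair be protected, and this can always be arranged.
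\end{remark}

The fourth lemma is the pigeonhole argument of~\cite{russo}.

\begin{lemma}\label{lm:count}
Let $k_t$ be the minimum of $|\{s<t:f(x_s)\ne f'(x_s)\}|$ over all pairs with $f(x_t)\ne f'(x_t)$, and let $k_t=\infty$ if there is no such pair. Then $\sum_{t=1}^T(k_t+1)^{-1/2}\le2\sqrt{dT}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

Together, these lemmas give the upper bound.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm}, for every finite class and every $T$,
\begin{equation}\label{eq:upper}
R_T(\F)\le71\kappa\sqrt{dLT\log N}\le71\kappa\,d^{3/2}\sqrt T .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{remark}
The bound extends to an adversary that chooses $(x_t,y_t)$ after seeing $f_1,\ldots,f_{t-1}$. The conditional law of $f_t$ depends only on the past examples. Hence~\eqref{eq:upper} holds on every path once each mistake is replaced by its conditional probability. By the Hoeffding--Azuma inequality, $\Reg_T$ exceeds the bound by more than $\sqrt{(T/2)\log(1/\eta)}$ with probability at most $\eta$.
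\end{remark}

The next theorem shows that the eluder dimension is necessary for each individual class.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{asm}, the following hold.
\begin{enumerate}
\item If $d<\infty$, then $\liminf_{T\to\infty}R_T(\F)/\sqrt T\ge\sqrt{d/(2\pi)}$.
\item If $d=\infty$, then $R_T(\F)\ge c_hT/\sqrt{\log T}$ for all large $T$, where $c_h>0$ depends only on the law of $h$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Combining the two theorems yields the characterization.

\begin{corollary}\label{cor:char}
Under Assumption~\ref{asm}, every class satisfies
\begin{equation}\label{eq:sandwich}
\sqrt{\frac d{2\pi}}\le\sup_{T\ge1}\frac{R_T(\F)}{\sqrt T}\le71\kappa\,d^{3/2}.
\end{equation}
Hence a family of classes $(\F_n)$ satisfies $R_T(\F_n)\le\mathrm{poly}(n)\sqrt T$ for all $n$ and $T$ if and only if the eluder dimension of $\F_n$ is polynomially bounded in $n$.
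\end{corollary}

One might expect $\sqrt{dT}$ to be the true rate for all classes. This is false.

\begin{theorem}\label{thm:tight}
There are absolute constants $w_0$ and $C$ such that, for all integers $w\ge w_0$ and $2w\le B\le2^w$, there is a class with $\log_2N\le4w$ and $d\le CB\log^2B$ for which
\begin{equation}
\liminf_{T\to\infty}\frac{R_T(\F)}{\sqrt T}\ge\frac{w\sqrt B}{50}
\end{equation}
under every gain law satisfying Assumption~\ref{asm}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

\begin{remark}
For these classes, Theorem~\ref{thm:upper} gives $O(\kappa w\sqrt{BT}\log B)$, so it is tight up to a factor $O(\kappa\log B)$. For $B=2w$, the eluder dimension is $O(w\log^2w)$ and the regret is $\Omega(w^{3/2}\sqrt T)$. Thus the exponent $3/2$ in~\eqref{eq:sandwich} is optimal.
\end{remark}

Lemma~\ref{lm:isolation} also applies to additive noise, the other impairment in the channel model of~\cite{yang}. A \emph{separator} is a set of points on which no two hypotheses coincide.

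\begin{corollary}\label{cor:sep}
Suppose a separator of size $M$ is known. In each round, add $k=\lceil T\sqrt{L/M}\rceil$ copies of each of its points, with fresh uniform labels, to the unweighted history, and select the first empirical risk minimizer. The expected regret is $O\big((ML)^{1/4}\sqrt{T\log N}\big)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Since $L\le M$, this improves the bound $O(M^{3/4}\sqrt{T\log N})$ of~\cite{sks} in the case of binary classification.

\section{Examples}
In this section, we fix the gain law and evaluate the bounds on several classes.

We first consider a class that is a linear space of dimension $n$ over $\mathbb F_2$, such as the parities on $n$ bits. Each point of an eluder sequence imposes a new independent linear condition, so $d=L=\log_2N=n$. The regret is therefore $O(n^{3/2}\sqrt T)$, although the matrix of all parities has rank $2^n$ over the reals. The same argument gives polynomial regret for polynomials of any fixed degree over $\mathbb F_2$.

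Next, thresholds on $n$ ordered points have $N=n+1$ and $d=n$. For large $T$, their regret lies between $\Omega(\sqrt{nT})$ and $O(\sqrt{nT}\log n)$, while exponential weights achieves $O(\sqrt{T\log n})$. Singletons on an infinite domain have $L=1$, yet Algorithm~1 has regret $\Omega(T/\sqrt{\log T})$ on them. Thus random weighting handles parities well and thresholds poorly.

Finally, let $2w\le B\le2^w$. Consider the hypotheses that are arbitrary on $w$ points and positive on at most one of $B$ further points. Here $d=w+B$, and both $L$ and $\log N$ are $\Theta(w)$. ERM splits into $w+1$ separate problems, and applying Theorem~\ref{thm:upper} to each gives regret $O(\sqrt{wT}+\sqrt{BT\log B})$. The class of Theorem~\ref{thm:tight} has parameters that are no larger, up to constants and logarithms, but its regret is larger by a factor $\Omega(w/\sqrt{\log B})$. Hence the gap between Theorems~\ref{thm:upper} and~\ref{thm:lower} reflects a real difference between classes.

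\section{Conclusion}
We analyzed randomly weighted ERM as the receiver of a fading channel. For every finite binary class and large $T$, its worst-case regret lies between the orders $\sqrt{dT}$ and $\sqrt{dLT\log N}$, and both ends are attained up to logarithms. The eluder dimension thus decides whether online bagging has polynomial regret against an adversary.

Two questions remain. Our isolation lemma uses the fact that the losses take two values, and we do not know the sharp rate for real-valued losses. Moreover, the lower bounds for finite classes are asymptotic in $T$, and the regret over short horizons is still to be determined.

\appendices
\section{Proofs of Lemmas~\ref{lm:identity}, \ref{lm:profile}, and~\ref{lm:count}}\label{app:basic}
\emph{Lemma~\ref{lm:identity}.} Since $f_t$ maximizes $S_{t-1}$, we have
\begin{equation}\label{eq:step}
D_t=\Phi(S_t)-\Phi(S_{t-1})-h_tg_t(f_t).
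\end{equation}
The gain $h_t$ is independent of $f_t$. Summing over $t$ gives
\begin{equation*}
\sum_t\E[D_t]=\E[\Phi(S_T)]-m_h\sum_t\E[g_t(f_t)].
\end{equation*}
Moreover, $\Phi(\E[S_T])=m_h\max_f\sum_tg_t(f)$, which proves~\eqref{eq:identity}. The last claim is Jensen's inequality.

\emph{Lemma~\ref{lm:profile}.} Let $Z\subseteq[n]$ contain each index independently with probability $1/k$. Run the SOA on the points $(x_s)_{s\in Z}$, in increasing order of $s$, with labels given by $f$. Let $\lambda_s(f)$ be the probability that $s\in Z$ and the SOA errs at $s$. Then $\lambda_s(f)\le1/k$ and $\sum_s\lambda_s(f)\le L$.

If $|\Delta(f,f')|\ge k$, then $Z$ meets $\Delta(f,f')$ with probability at least $1-1/e>1/2$. At the first index of the intersection, the runs for $f$ and $f'$ have the same history and make the same prediction. One of them therefore errs at that index. Taking expectations completes the proof.

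\emph{Lemma~\ref{lm:count}.} We distribute the rounds with $k_t<\infty$, in order, among lists numbered $1,2,\ldots$. The pair attaining $k_t$ disagrees in only $k_t$ earlier rounds. It therefore agrees on all points of one of the first $k_t+1$ lists, and we append round $t$ to that list.

The points of each list form an eluder sequence, so each list has length at most $d$. Hence at most $kd$ rounds satisfy $k_t+1\le k$, and the $j$-th smallest value of $k_t+1$ is at least $j/d$. The sum is thus at most $\sum_{j\le T}\sqrt{d/j}\le2\sqrt{dT}$.

\section{Proof of Lemma~\ref{lm:isolation}}\label{app:isolation}
Let $\epsilon\triangleq\sqrt{L\log N/(pk)}$. We may assume $\epsilon\le1/25$. Write $h_s=Q(U_s)$, with $U_s$ independent and uniform on $(0,1)$, and set
\begin{equation*}
\psi_s\triangleq\one\{U_s>1-p\}-\one\{U_s<p\}.
\end{equation*}
We say that $s$ \emph{favors} $f$ if $\psi_sg_s(f)=1$, and \emph{disfavors} $f$ if $\psi_sg_s(f)=-1$.

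\emph{Reflecting} $s$ means replacing $U_s$ by $1-U_s$, which preserves the joint law. Suppose $\psi_s\ne0$. By~\eqref{eq:spread}, reflecting $s$ lowers the score of every favored hypothesis by a common amount $\gamma\ge\delta$, and raises the score of every other hypothesis by $\gamma$. Let $a^{(s)}$ and $b^{(s)}$ be the two first maximizers after the reflection.

\emph{Step 1: pivotal coordinates.} If $a=f$ and $s$ disfavors $f$, then $a^{(s)}=f$, because no score rises more than that of $f$. Hence reflection maps the event $\{a=f,\ s\text{ disfavors }f\}$ bijectively onto $\{a=f,\ s\text{ favors }f,\ a^{(s)}=f\}$. It follows that
\begin{equation}\label{eq:pivot}
\begin{split}
&\E\big[\psi_sg_s(f)\one\{a=f\}\big]\\
&\qquad=\Prob\big(a=f,\ s\text{ favors }f,\ a^{(s)}\ne f\big).
\end{split}
\end{equation}
This is the usual identity between influence and correlation for unate functions (see, e.g.,~\cite{kane}). With $\lambda$ from Lemma~\ref{lm:profile}, define
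\begin{align*}
W(f)&\triangleq\sum_s\lambda_s(f)\psi_sg_s(f),\\
X_a&\triangleq\sum_s\lambda_s(a)\one\{s\text{ favors }a,\ a^{(s)}\ne a\},
\end{align*}
and define $X_b$ in the same way. Multiplying~\eqref{eq:pivot} by $\lambda_s(f)$ and summing over $s$ and $f$ gives $\E[X_a]=\E[W(a)]$. Similarly, $\E[X_b]=\E[W(b)]$.

\emph{Step 2: the pivotal mass is small on average.} For $|x|\le1$, we have $\E[e^{x\psi_s}]=1+2p(\cosh x-1)\le e^{2px^2}$. Moreover, $\sum_s\lambda_s(f)^2\le L/k$. For $0<\theta\le k$, this gives $\E[e^{\theta W(f)}]\le e^{2p\theta^2L/k}$, and hence
\begin{equation*}
\E\Big[\max_fW(f)\Big]\le\frac{\log N}{\theta}+\frac{2p\theta L}{k}.
\end{equation*}
The choice $\theta=\epsilon k/L$ makes the right-hand side equal to $3p\epsilon$. Therefore
\begin{equation}\label{eq:mass}
\E[X_a+X_b]\le6p\epsilon .
\end{equation}

\emph{Step 3: a distant switch creates pivotal mass.} Let $s\in\Delta(a,b)$ favor $a$. Replacing $c$ by $c'$ raises the score of $b$ relative to $a$ by at most $2\delta$, and this suffices for $b$ to beat $a$, with ties resolved by the fixed order. Reflecting $s$ raises the same difference by at least $2\delta$. After the reflection, $b$ thus beats $a$ under the offset $c$, so $a^{(s)}\ne a$. By symmetry, $b^{(s)}\ne b$ if $s\in\Delta(a,b)$ favors $b$. Consequently $X_a+X_b\ge Y(a,b)$, where
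\begin{equation*}
\begin{split}
Y(f,f')\triangleq\sum_{s\in\Delta(f,f')}\big(&\lambda_s(f)\one\{s\text{ favors }f\}\\
&+\lambda_s(f')\one\{s\text{ favors }f'\}\big).
\end{split}
\end{equation*}

Fix a pair with $|\Delta(f,f')|\ge k$. The summands of $Y(f,f')$ are independent. They lie in $[0,1/k]$, since the two indicators are exclusive. By Lemma~\ref{lm:profile}, $\E[Y(f,f')]\ge p/2$. The Chernoff bound gives $\Prob(Y(f,f')<p/4)\le e^{-pk/16}$. By a union bound over pairs, Markov's inequality, and~\eqref{eq:mass},
\begin{equation*}
\begin{split}
&\Prob\big(|\Delta(a,b)|\ge k\big)\\
&\quad\le N^2e^{-pk/16}+\Prob(X_a+X_b\ge p/4)\\
&\quad\le N^{2-1/(16\epsilon^2)}+24\epsilon\le25\epsilon .
\end{split}
\end{equation*}
Here we used $pk\ge\epsilon^{-2}\log N$, $N\ge2$, and $\epsilon\le1/25$.

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:sep}}\label{app:upper}
\emph{Theorem~\ref{thm:upper}.} Fix $t$. For $u\in\mathbb R$, let $a_u$ be the first maximizer of $S_{t-1}+ug_t$. If $f$ is any maximizer at $u$ and $f'$ is any maximizer at $u'>u$, adding the two optimality inequalities gives $g_t(f')\ge g_t(f)$. Since $f_t$ is a maximizer at $u=0$, with $J\triangleq\lceil h_t/\delta\rceil$ we obtain
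\begin{equation*}
\begin{split}
D_t&=S_t(a_{h_t})-S_t(f_t)\le h_t\big(g_t(a_{h_t})-g_t(f_t)\big)\\
&\le h_t\sum_{j=-1}^{J-1}\big(g_t(a_{(j+1)\delta})-g_t(a_{j\delta})\big).
\end{split}
\end{equation*}
There are at most $h_t/\delta+2$ summands, and each equals $0$ or $2$. If a summand equals $2$, then its two hypotheses disagree on $x_t$, and hence in at least $k_t$ earlier rounds.

Apply Lemma~\ref{lm:isolation} with $n=t-1$, $c=j\delta g_t$, and $c'=(j+1)\delta g_t$. For each fixed $j$, the summand is nonzero with probability at most
\begin{equation*}
\eta_t\triangleq25\sqrt{\frac{2L\log N}{p(k_t+1)}} .
\end{equation*}
This also holds for $k_t=0$, where $\eta_t>1$, and for $k_t=\infty$. Since $h_t$ is independent of $S_{t-1}$,
\begin{equation*}
\E[D_t]\le2\eta_t\,\E[h(h/\delta+2)]=2m_h\kappa\sqrt p\,\eta_t .
\end{equation*}
By Lemmas~\ref{lm:identity} and~\ref{lm:count}, $\E[\Reg_T]\le50\sqrt2\,\kappa\sqrt{dLT\log N}$. The second inequality in~\eqref{eq:upper} follows from~\eqref{eq:dims}.

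\emph{Corollary~\ref{cor:sep}.} If $T<\sqrt{M/L}$, the bound $\Reg_T\le T$ suffices. Otherwise $k\le2T\sqrt{L/M}$. In the analysis, we may use the same artificial labels in all rounds. They add to the score of $f$ a term $\nu(f)$ that is a sum of $kM$ independent uniform signs.

Regard these labels as gains, which satisfy~\eqref{eq:spread} with $p=1/2$ and $\delta=2$. Distinct hypotheses disagree on at least $k$ artificial examples. Lemma~\ref{lm:isolation}, with $c=\sum_{s<t}g_s$ and $c'=c+g_t$, gives $\Prob(f_t\ne f_{t+1})\le25\sqrt{2L\log N/k}$. By the be-the-leader inequality~\cite{kalai}, every $f$ satisfies
\begin{equation*}
\sum_t\big(g_t(f)-g_t(f_{t+1})\big)\le\max_{f'}\nu(f')-\nu(f).
\end{equation*}
The right-hand side has expectation at most $\sqrt{2kM\log N}$. Hence
\begin{equation*}
\E[\Reg_T]\le\tfrac12\sqrt{2kM\log N}+25T\sqrt{2L\log N/k},
\end{equation*}
and the choice of $k$ proves the claim.

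\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use sequences in which some labels are independent uniform signs. The corresponding rounds are called \emph{probes}. A lower bound on the regret averaged over these signs is a lower bound on $R_T(\F)$. In a probe, $\E[h_tg_t(f_t)]=0$. By~\eqref{eq:step}, the sum of $\E[D_t]$ over a run of consecutive probes equals the expected increase of $\Phi(S_t)$ over that run. In all other rounds, we use $D_t\ge0$.

The \emph{version space} of a finite set of examples is the set of hypotheses consistent with it. The following lemma is used again for Theorem~\ref{thm:tight}.

\begin{lemma}\label{lm:phases}
Let $\F$ be finite, let $z_1,\ldots,z_K$ be points, and let $\V_1,\ldots,\V_K$ be nonempty version spaces. For $\xi\in\mathbb R^K$, define
\begin{equation*}
\Gamma_i(\xi)\triangleq\max_{f\in\V_i}\sum_{j\le i}\xi_jf(z_j)-\max_{f\in\V_i}\sum_{j<i}\xi_jf(z_j).
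\end{equation*}
Under Assumption~\ref{asm}, with $\xi\sim\mathcal N(0,I_K)$,
\begin{equation*}
\liminf_{T\to\infty}\frac{R_T(\F)}{\sqrt T}\ge\frac1{2\sqrt K}\sum_{i=1}^K\E[\Gamma_i(\xi)].
\end{equation*}
\end{lemma}
\begin{proof}
Let $P_i$ be a set of examples that defines $\V_i$. Let $P_{K+1}$ define a version space $\V_{K+1}=\{f^\star\}$. For an integer $n$, put $r=\lceil n^{3/4}\rceil$. Phase $i\in[K]$ has three stages:
\begin{enumerate}
\item present each example of $P_i$ exactly $r$ times;
\item present $n$ probes at $z_i$;
\item repeat the first stage with all labels reversed.
\end{enumerate}
After phase $K$, present each example of $P_{K+1}$ exactly $r$ times. Take the largest $n$ for which this fits in $T$ rounds, and fill the remaining $O(1)$ rounds with a fixed example. Then $n/T\to1/K$. The constants in this proof may depend on everything except $n$ and $T$.

Let $\xi^{(n)}_j$ be the sum of $h_ty_t$ over the probes of phase $j$. In a completed phase, stages 1 and 3 together contribute to each score a term with mean zero and variance $O(r)$. Just before the probes of phase $i$, the score of $f$ is therefore
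\begin{equation}\label{eq:score}
m_hr\sum_{(x,y)\in P_i}yf(x)+\sum_{j<i}\xi^{(n)}_jf(z_j)+e(f),
\end{equation}
where $\E[\max_f|e(f)|]=O(\sqrt r)=o(\sqrt n)$. Just after these probes, the same formula holds with $j\le i$. At time $T$, it holds with $i=K+1$.

The first term of~\eqref{eq:score} is constant on $\V_i$ and is smaller by at least $2m_hr$ outside $\V_i$. Restricting the maximum of the first two terms to $\V_i$ thus changes it by at most
\begin{equation*}
\big(2\|\xi^{(n)}\|_1-2m_hr\big)_+\le\frac{\|\xi^{(n)}\|_1^2}{2m_hr},
\end{equation*}
whose expectation is $O(n/r)=o(\sqrt n)$. It follows that the probes of phase $i$ contribute $\E[\Gamma_i(\xi^{(n)})]+o(\sqrt n)$ to $\sum_t\E[D_t]$.

It also follows that $\E[\Phi(S_T)-S_T(f^\star)]=o(\sqrt n)$. This quantity bounds the subtracted term of~\eqref{eq:identity}, averaged over the labels. Hence
\begin{equation*}
2m_hR_T(\F)\ge\sum_{i=1}^K\E[\Gamma_i(\xi^{(n)})]-o(\sqrt n).
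\end{equation*}
The vector $\xi^{(n)}/\sqrt{n\E[h^2]}$ has bounded second moment and converges in law to $\xi$. Since $\Gamma_i$ is Lipschitz and positively homogeneous, $\E[\Gamma_i(\xi^{(n)})]/\sqrt n\to\sqrt{\E[h^2]}\,\E[\Gamma_i(\xi)]$. Finally, Jensen's inequality gives $\E[\Gamma_i(\xi)]\ge0$ and $\sqrt{\E[h^2]}\ge m_h$.
\end{proof}

\emph{Part 1.} Take an eluder sequence $z_1,\ldots,z_d$. Let $\V_i$ consist of the hypotheses that agree on $z_1,\ldots,z_{i-1}$ with the witness pair of $z_i$. Both labels of $z_i$ occur in $\V_i$, so $\Gamma_i(\xi)=|\xi_i|$. The claim follows from Lemma~\ref{lm:phases} and $\E|\xi_i|=\sqrt{2/\pi}$.

\emph{Part 2.} The class is infinite. Starting from $\F$, repeatedly choose a point $z_i$ on which the current version space takes both labels, and keep a label $y_i^\star$ that leaves it infinite.

Let $n=\lceil A\log T\rceil$ and $K=\lfloor T/(2n)\rfloor$, with $A$ to be chosen. Phase $i\in[K]$ consists of $n$ probes at $z_i$, followed by $n$ copies of $(z_i,y_i^\star)$. The last phase is extended with further copies until time $T$. Let $\xi_i$ be the sum of $h_ty_t$ over the probes of phase $i$, and let $Z_i$ be the sum of $h_ty_ty_i^\star$ over the whole phase.

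The variable $Z_i$ is at least a sum of $n$ i.i.d.\ terms, each with mean $m_h>0$ and a finite moment generating function near zero. Hence $\E[e^{-\theta Z_i}]\le\rho^n$ for some $\theta>0$ and $\rho<1$. If $A$ is large enough, then for large $T$,
\begin{equation*}
\beta\triangleq2\sum_{i=1}^K\E[(Z_i)_-]\le2K\rho^n/\theta\le1/T .
\end{equation*}

Before the probes of phase $i$, the best score is at most $\sum_{j<i}|Z_j|$. After them, it is at least $\sum_{j<i}Z_j+|\xi_i|$. These probes thus contribute at least $\E|\xi_i|-\beta$. By Jensen's inequality over the gains and Khintchine's inequality, $\E|\xi_i|\ge m_h\sqrt{n/2}$.

If $f^\star$ is consistent with $(z_i,y_i^\star)_{i\le K}$, then $\E[\Phi(S_T)-S_T(f^\star)]\le\beta$. Lemma~\ref{lm:identity} now gives
\begin{equation*}
2m_hR_T(\F)\ge Km_h\sqrt{n/2}-(K+1)\beta,
\end{equation*}
which proves the claim.

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}
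\emph{Construction.} Let $K=\lfloor Bw^2/80\rfloor$. For large $w$, we have $B\le K\le B^3$ and $K\ge Bw^2/100$. The domain consists of points $z_1,\ldots,z_K$ and $\lceil\log_2K\rceil$ address points.

For all ordered pairs $i\ne j$ in $[K]$, draw $b_{ij}\in\{-1,1\}$ and $\tau_{ij}\in[B]$ independently and uniformly. For $u\in\{-1,1\}^w$, set $u_k=1$ when $k>w$. The hypothesis $f_{i,u}$ encodes $i$ in binary on the address points, and
\begin{equation*}
f_{i,u}(z_i)=\prod_{k=1}^wu_k,\qquad f_{i,u}(z_j)=b_{ij}u_{\tau_{ij}}\quad(j\ne i).
\end{equation*}
Let $\F$ be the set of all $f_{i,u}$. Then $\log_2N\le w+\log_2K\le4w$.

For $k\le w$, let $G_{ik}\triangleq\{j\ne i:\tau_{ij}=k\}$. For $P\subseteq[K]$, let $H_P$ be the graph on $[K]$ that joins $i\ne i'$ if some $f_{i,u}$ and $f_{i',u'}$ agree on $\{z_j:j\in P\}$. Put $\ell=\lceil4B\log K\rceil+1$ and $r=\lceil32\log K\rceil$. We claim that, for large $w$, the following hold together with positive probability:
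\begin{itemize}
\item[(a)] $\sum_{k\le w}|G_{ik}|\le2Kw/B$ for every $i$;
\item[(b)] for every $P$ of size $\ell$, fewer than $\ell$ pairs $(i,k)$ satisfy $G_{ik}\cap P=\emptyset$;
\item[(c)] for every $P$ of size $\ell$, the graph $H_P$ contains no forest with $r$ edges.
\end{itemize}

By the Chernoff bound, (a) fails with probability at most $Ke^{-Kw/(3B)}\le2^{3w}e^{-w^3/300}$.

For (b), fix $P$ and $\ell$ pairs, of which $\ell_i$ have first coordinate $i$. All their sets miss $P$ with probability at most $\prod_i(1-\ell_i/B)^{\ell-1}\le e^{-\ell(\ell-1)/B}\le K^{-4\ell}$. There are at most $K^\ell(Kw)^\ell\le K^{3\ell}$ choices, so (b) fails with probability at most $K^{-\ell}$.

For (c), root the forest and list its edges as parent--child pairs $(i,i')$, so that no child appears in an earlier edge. Label each edge with the vector $u$ used by its parent. There are at most $(K^22^w)^r$ labeled lists. Fix one of them, and fix $P$.

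The variables $(b_{i'j},\tau_{i'j})_j$ of a child are independent of those of its parent and of all earlier vertices. For each $j\in P\setminus\{i'\}$, with probability at least $1/4$ we have $\tau_{i'j}>w$ and $b_{i'j}\ne f_{i,u}(z_j)$. In that case, no $f_{i',u'}$ agrees with $f_{i,u}$ at $z_j$. Hence (c) fails with probability at most
\begin{equation*}
K^\ell(K^22^w)^re^{-(\ell-1)r/4}\le K^\ell e^{-(\ell-1)r/8}\le K^{-\ell},
\end{equation*}
where we used $(\ell-1)/8\ge w\log K\ge\log(K^22^w)$. This proves the claim. We fix an outcome satisfying (a)--(c).

\emph{Eluder dimension.} The points of an eluder sequence are distinct, and deleting the address points leaves an eluder sequence. Suppose more than $\ell$ points remain, and let $P$ index the first $\ell$ of them. Consider a later point $z_j$ with witness pair $f_{i,u},f_{i',u'}$. There are three cases.

If $i=i'\ne j$, then $k=\tau_{ij}$ satisfies $k\le w$ and $u_k\ne u'_k$. The pair disagrees on all points indexed by $G_{ik}$. Hence $G_{ik}$ misses $P$, and $j$ is its first element in the sequence. Thus $(i,k)$ determines $j$, and by (b) this case occurs fewer than $\ell$ times.

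If $i=i'=j$, then $u_k\ne u'_k$ for some $k$, and $G_{jk}$ misses $P$. By (b), this case also occurs fewer than $\ell$ times.

If $i\ne i'$, then $\{i,i'\}$ is an edge of $H_P$. By (c), $H_P$ has at most $2r$ non-isolated vertices, and so at most $2r^2$ edges. For a fixed edge, agreement at a point is an affine equation over $\mathbb F_2$ in the $2w$ bits of $(u,u')$. Each time the edge supplies a witness pair, the set of solutions of the preceding equations is nonempty and strictly shrinks. This can happen at most $2w+1$ times.

Altogether,
\begin{equation*}
d\le\lceil\log_2K\rceil+3\ell+2r^2(2w+1)=O(B\log^2B).
\end{equation*}

\emph{Regret.} The set $\V_i=\{f_{i,u}:u\in\{-1,1\}^w\}$ is a version space, defined by the address points. For $\xi\sim\mathcal N(0,I_K)$,
\begin{equation*}
\sum_{j<i}\xi_jf_{i,u}(z_j)=\zeta_0+\sum_{k=1}^wu_k\zeta_k,
\end{equation*}
where $\zeta_0$ does not depend on $u$, and $\zeta_k=\sum_{j\in G_{ik},\,j<i}b_{ij}\xi_j$. The variables $\zeta_1,\ldots,\zeta_w$ are independent centered Gaussians. By (a), their variances $\sigma_k^2$ have average at most $2K/B$.

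Take a maximizing $u$ and flip the coordinate with the smallest $|\zeta_k|$. This costs $2\min_k|\zeta_k|$ and reverses the label of $z_i$. Therefore
\begin{equation*}
\Gamma_i(\xi)\ge|\xi_i|-2\min_{1\le k\le w}|\zeta_k| .
\end{equation*}
The minimum is zero if some $\sigma_k=0$. Otherwise, log-concavity of the Gaussian tail gives $\Prob(|\zeta_k|>x)\le\exp(-\sqrt{2/\pi}\,x/\sigma_k)$ for $x\ge0$. By independence and the inequality between the harmonic and quadratic means,
\begin{equation*}
\E\Big[\min_k|\zeta_k|\Big]\le\frac{\sqrt{\pi/2}}{\sum_k\sigma_k^{-1}}\le\frac1w\sqrt{\frac{\pi K}{B}}\le\sqrt{\frac\pi{80}} .
\end{equation*}
Thus $\E[\Gamma_i(\xi)]\ge\sqrt{2/\pi}-2\sqrt{\pi/80}>2/5$. Lemma~\ref{lm:phases} gives
\begin{equation*}
\liminf_{T\to\infty}\frac{R_T(\F)}{\sqrt T}\ge\frac{\sqrt K}{5}\ge\frac{w\sqrt B}{50}.
\end{equation*}

\end{document}
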